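# Real-Time Search with Lookahead in Non-Deterministic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time search methods look ahead in order to execute fewer actions, but their worst-case guarantees do not reflect this. Koenig and Simmons bounded the number of action executions of min-max LRTA\* by twice the sum of all goal distances, and the later refinement of their bound is the same for every lookahead. We prove that lookahead $k$ divides the bound by $k$. In every safely explorable non-deterministic domain, the agent exceeds the goal distance of its start state by at most $1/k$ times the total error of the heuristic. No algorithm with this lookahead has a smaller coefficient, even if it is randomized. We also show that the worst-case complexity falls by a factor of order $k$ with only $O(k)$ times the computation per action of min-max LRTA\*.

## 1 Introduction

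A real-time search method alternates between a limited search and the execution of an action [Korf, 1990]. In a non-deterministic domain, an opponent called nature picks the outcome of each action. [Koenig and Simmons, 1995] introduced min-max LRTA\* for such domains. Their main theorem states that, with lookahead one and an admissible heuristic $f$, it reaches a goal within $2\sum_s gd(s)$ action executions, where $gd$ is the goal distance. This is $O(nd)$ for $n$ states and largest goal distance $d$.

The best general bound that we know of is $f(s_{start})+E$, where

$$E:=\sum_{s}\,[gd(s)-f(s)]$$

[Koenig and Simmons, 1998; Koenig, 2001]. It permits arbitrary lookaheads, but promises nothing in return for the additional search.

We obtain the following bounds. Here $b$ is the cost of one step of min-max LRTA\*, and $D_k$ is the sum of the $\lceil n/k\rceil$ largest goal distances.

| Algorithm | Domains | Search per action | Action executions |
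|---|---|---|---|
| Depth-$k$ (Theorem 3) | non-deterministic | full width, depth $k$ | $gd(s_{start})+E/k$ |
| Relay (Theorem 5) | deterministic | $2k$ expansions | $4k+2d+6E/k$ |
| Scouting (Theorem 7) | non-deterministic | time $O(kb)$ | $O(n+D_k)\le O(n+nd/k)$ |

Theorem 3 is our main result. It contains the earlier bound as the case $k=1$ and lowers the worst case from $n^2/2$ to $n^2/(2k)+O(n)$. Theorem 4 gives matching lower bounds. In particular, the earlier bound is asymptotically optimal for lookahead one, so a larger lookahead is necessary to improve it. Theorem 6 shows that the bound in the second row is out of reach in non-deterministic domains unless the search per action is exponential in $k$.

## 2 Assumptions and Notation

The state space has a finite set $S$ of $n$ states, a start state $s_{start}$, and a set $G$ of goal states, in which the search ends. A state $s\notin G$ has a finite set $A(s)$ of actions. Executing $a\in A(s)$ leads to a state of nature's choice in the non-empty set $succ(s,a)$. For $V:S\to\mathbb R$ and $s\notin G$, let

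$$BV(s):=1+\min_{a\in A(s)}\ \max_{s'\in succ(s,a)}V(s').$$

An action that attains the minimum is **greedy**.

The **goal distance** $gd(s)$ is the least number of actions within which an agent that knows the state space can force its way from $s$ into $G$. We assume that the state space is **safely explorable**, that is, $d:=\max_s gd(s)<\infty$. Then $gd=B\,gd$ outside $G$, and $\sum_s gd(s)\le n(n-1)/2$. (Koenig and Simmons require the agent to name its goal state in advance, which can give larger distances. Their distances satisfy $gd\ge B\,gd$, and our proofs apply to them as well.)

An identity action is one with $s\in succ(s,a)$. Such an action is never optimal. Our algorithms discard these actions, so we assume that there are none.

The algorithms maintain values $V(s)$, which start at $f(s)$. Values are **admissible** if $0\le V\le gd$. We assume that $f$ is admissible and integer-valued. Rounding up achieves the latter without increasing $E$.

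To **update** a non-goal state $s$ is to set $V(s):=\max(V(s),BV(s))$. The state is **stable** if $V(s)\ge BV(s)$, as it is immediately after an update. At a stable state $s$, every outcome of a greedy action has value at most $V(s)-1$.

A **transition** leads from a state to any outcome of any of its actions. $N_k(s)$ is the set of non-goal states that can be reached from $s$ by at most $k-1$ transitions. The agent learns about the state space by **expanding** states. An expansion reveals the actions of the state and their outcomes, along with the heuristic value and goal status of each outcome. An algorithm has **lookahead $k$** if it expands only states of $N_k(s)$ while it is in $s$. It may remember what it has seen.

Min-max LRTA\* updates its current state and executes a greedy action. It has lookahead one and needs time $O(b)$ per action, where $b:=\max_s\sum_a|succ(s,a)|$ and table accesses take unit time. We write $x^+$ for $\max(x,0)$.

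## 3 Deterministic Domains: Relay LRTA\*

Relay LRTA\* simulates $k$ short runs of LRTA\* from $k$ different states and follows the run that ends best. We call these simulations **probes** (Figure 1). All probes share the values $V$.

> 1. Starting in $x$, repeat $k$ times: update the simulated state and move to the outcome of a greedy action. Call the final state $y$.
> 2. $X:=\{y\}$.
> 3. While $|X|<k$: among the successors of states in $X$, pick a state $u\notin X$ of least value, set $V(y):=\max(V(y),V(u))$, and add $u$ to $X$.
> 4. Return the **score** $V(y)$ and the set $X$ of **anchors**.
>
> The probe **succeeds**, and ends at once, if line 1 reaches a goal state or line 3 picks one.

*Figure 1: A probe from a non-goal state $x$*

Every state picked in line 3 is connected to $y$ by a path of at most $k-1$ transitions from $y$, which the probe records.

The algorithm builds a plan in rounds. Round 0 consists of one probe from $s_{start}$. Every later round runs one probe from each anchor of the previous round's winner. The **winner** of a round is a successful probe if there is one, and otherwise a probe of least score. The plan is extended by the recorded path to the winner's starting state and then by the winner's simulated moves. If the winner succeeded, the plan is completed to the goal state and probing ends.

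Round 0 precedes the first action. An unsuccessful round appends between $k$ and $2k-1$ actions to the plan. The agent runs one probe of the next round after executing each of the first $k$ of these actions, so it never runs out of actions.

Thus at most $2k$ states are expanded per action, which takes time $O(kb\log(2kb))$ with a heap. Each of these states is fewer than $2k+k+k+k$ transitions away from the agent, so the lookahead is at most $5k$.

## 4 Non-Deterministic Domains: Depth-$k$ and Scouting Min-Max LRTA\*

The algorithm in Figure 2 is the min-max LRTA\* of [Koenig, 2001] with local search space $N_k(s)$ and a search before every action. Only its analysis is new.

> 1. Let $s$ be the current state. Terminate if it is a goal state.
> 2. While $N_k(s)$ contains a state that is not stable, update that state.
> 3. Execute a greedy action and return to line 1.

*Figure 2: Depth-$k$ min-max LRTA\**

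Since $N_k(s)$ can be very large, we also give an algorithm that needs only time $O(kb)$ per action (Figure 3). It adds two components to min-max LRTA\*.

The **scout** looks for nearby states that have not been expanded. It has its own values $U$, which start at $k$ in goal states and at $0$ elsewhere. It moves as if it could choose the outcomes of actions.

The **planner** updates the states of a set $C$ of **committed** states until all of them are stable. It works from stored expansions and may therefore update states far from the agent. Its implementation is given in the proof of Theorem 7. The scout's discoveries are committed only when the agent leaves $C$.

> $C$ starts out empty.
>
> 1. Let $s$ be the current state. Terminate if it is a goal state.
> 2. If $s\notin C$, expand $s$ and let $C$ be the set of all states expanded so far.
> 3. (Scout) Set $x:=s$ and repeat $k$ times: expand $x$, let $y$ be a successor of $x$ with least $U(y)$, and set $U(x):=\min(k,1+U(y))$. If now $U(x)=k$, leave the loop. Otherwise set $x:=y$.
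> 4. Resume the planner until it has no work left or has spent $kb$ operations.
> 5. Update $s$, execute a greedy action, and return to line 1.

*Figure 3: Scouting min-max LRTA\**

The set $C$ is a prefix of the list of expanded states, so enlarging it takes constant time. The algorithm has lookahead $k$.

## 5 Performance Analysis

Let $T$ be the number of actions executed before a goal state is reached. All upper bounds hold for every strategy of nature and every way of breaking ties.

### 5.1 Complexity: Upper Bounds

We begin with the usual invariant [Koenig and Simmons, 1995].

**Theorem 1** *In all three algorithms, the values $V$ never decrease and remain admissible integers. Hence their total increase is at most $E$.*

*Proof.* If $V\le gd$, then $BV\le B\,gd\le gd$, so updates preserve admissibility.

The only other assignment is in line 3 of a probe. There $X$ contains $y$ and no goal state. A shortest path from $y$ to a goal state therefore leaves $X$, and its first state $u'$ outside $X$ has $V(u')\le gd(u')\le gd(y)$. Thus the state $u$ exists and satisfies $V(u)\le gd(y)$. ■

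In particular, line 2 of Figure 2 terminates.

The earlier analyses charge each increase in the value of the agent's state to that state alone. We show that it can be divided among $k$ states. Let $s^0,s^1,\dots$ be the states visited by depth-$k$ min-max LRTA\*, and let $V^t$ be the values after line 2 has been completed in $s^t$.

**Theorem 2** *If $t\ge1$ and $s^t\notin G$, then*

$$V^t(s^t)-V^{t-1}(s^t)\ \le\ \frac1k\sum_{s\in S}\,[V^t(s)-V^{t-1}(s)].$$

*Proof.* Let $\delta:=V^t-V^{t-1}\ge0$. We may assume that $\delta(s^t)>0$.

Consider any $x\in N_k(s^{t-1})$ with $\delta(x)>0$. The last increase of $V(x)$ was computed from values that were at most $V^t$, so $V^t(x)\le BV^t(x)$.

Let $a$ be greedy at $x$ with respect to $V^{t-1}$, and let $y$ be an outcome of $a$ with the largest value under $V^t$. Since $x$ was stable under $V^{t-1}$,

$$V^{t-1}(y)\le V^{t-1}(x)-1.$$

By the choice of $y$,

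$$V^t(y)\ge BV^t(x)-1\ge V^t(x)-1.$$

Hence $\delta(y)\ge\delta(x)>0$. In particular, $y$ is not a goal state.

Now start with $x_1:=s^t$ and apply this step repeatedly. The state $x_i$ is reached from $s^{t-1}$ by $i$ transitions. For $i\le k-1$ it therefore belongs to $N_k(s^{t-1})$ and yields $x_{i+1}$. The states $x_1,\dots,x_k$ are distinct because $V^{t-1}$ strictly decreases along them. Each satisfies $\delta(x_i)\ge\delta(s^t)$, and the claim follows. ■

**Theorem 3** *In a safely explorable state space, depth-$k$ min-max LRTA\* with an admissible heuristic $f$ reaches a goal state after*

$$T\ \le\ gd(s_{start})+\frac1k\sum_{s\ne s_{start}}[gd(s)-f(s)]\ \le\ gd(s_{start})+\frac Ek$$

*action executions.*

*Proof.* Suppose that $s^0,\dots,s^t$ are not goal states. Every action is greedy at a stable state, so $V^{i-1}(s^i)\le V^{i-1}(s^{i-1})-1$ for $1\le i\le t$. Theorem 2 then gives

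$$V^i(s^i)\le V^{i-1}(s^{i-1})-1+\frac1k\sum_s[V^i(s)-V^{i-1}(s)].$$

Since $s^t$ is stable, $V^t(s^t)\ge1$. Summing over $i$ yields

$$t+1\ \le\ V^0(s^0)+\frac1k\sum_s[V^t(s)-V^0(s)].\tag{1}$$

By Theorem 1, the terms that involve $s^0$ add up to at most $V^t(s^0)\le gd(s^0)$. Every other state $s$ contributes at most $[gd(s)-f(s)]/k$. Thus the algorithm terminates, and $t=T-1$ gives the claim. ■

For $k=1$, the first bound equals $f(s_{start})+E$. For every $k$, we obtain $T\le d+nd/k$ and $T\le n^2/(2k)+n$.

### 5.2 Complexity: Lower Bounds

The following bounds apply to all algorithms, whatever their memory and running time.

**Theorem 4** *Consider any algorithm with lookahead $k$, and let $f=0$.*

*(a) Suppose that the algorithm is deterministic. For every $n=mk+2$ with $m\ge1$, there is a deterministic, safely explorable state space with $n$ states in which $T\ge(n-2)(n-2-k)/(2k)$.*

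*(b) The algorithm may be randomized. For all $m>q\ge1$ and $\ell\ge0$, there are a safely explorable state space and a strategy of nature with $n=mk+\ell+2$, $d=2k+\ell+1$, $gd(s_{start})=k+1$, and*

$$\mathbb E[T]\ \ge\ (d-k)(m-q)\frac q{q+1}.$$

*For $q=1$, this state space is deterministic.*

*Proof.* Both state spaces contain a start state, one goal state, and $m$ directed chains of $k$ states each. The start state has transitions to the first state of every chain. The single transition out of the last state of a chain is its exit. This last state is $k$ transitions away from the start state, so it cannot be expanded from there.

(a) The start state has one action per chain. We fix the exit of a chain when the agent first enters it:

- The first chain entered exits to the start state, unless $m=1$.
- For $1<j<m$, the $j$th chain entered exits to the first state of the $(j-1)$st.
- The $m$th chain entered exits to the goal state.

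Entered chains lead to unentered ones only through the start state. Hence no exit is observed before it is fixed. After entering the $j$th chain with $j<m$, the agent needs $jk$ actions to return. Thus $T\ge km(m-1)/2$, which is the claimed bound.

(b) A uniformly random set of $q$ chains is good. Good chains exit to the goal state. Bad chains lead back to the start state through a common corridor of $\ell$ states.

For every set $I$ of $q$ chains, the start state has an action whose outcomes are the first states of these chains. The action for the good set shows that $gd(s_{start})=k+1$. The largest goal distance is that of the first state of a bad chain, $2k+\ell+1$.

When the agent chooses $I$, nature inspects the chains of $I$ in a fixed order and sends the agent into the first bad one, if there is one. We let the agent see the results of all inspections. Its expansions reveal nothing further about the good set.

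Each newly inspected chain is thus determined by earlier results and the agent's random choices. Consequently, the results of first inspections, continued through all $m$ chains, form a uniformly random arrangement of $q$ good and $m-q$ bad results.

The agent enters a good chain only after all good chains have been inspected. In expectation, $(m-q)q/(q+1)$ bad results precede the last good one. Each of them causes a separate round trip of $k+\ell+1=d-k$ actions. Some fixed good set attains at least this expectation. ■

By part (a) and Theorem 3, the optimal complexity of deterministic algorithms with lookahead $k$ is $n^2/(2k)\pm O(n)$.

In part (b), take $q=\ell=\lfloor\sqrt m\rfloor$ and let $m$ grow. The bound becomes $(1-o(1))\,nd/k\ge(1-o(1))\,E/k$. The coefficient $1/k$ in Theorem 3 is therefore optimal, also among randomized algorithms. Taking $q=1$ and any $\ell\le mk$ gives $\Omega(nd/k)$ in deterministic state spaces.

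### 5.3 Decreasing the Search Time

We now determine how much of Theorem 3 survives when the search per action grows only linearly with $k$.

**Deterministic Domains**

**Theorem 5** *In a deterministic, safely explorable state space, relay LRTA\* satisfies $T\le4k+2d+6E/k$.*

*Proof.* Consider an unsuccessful probe that starts in a state of value $v$ and increases the values by $\rho$ in total. The value of the simulated state falls by at least one with each of the $k$ moves, and it rises only through the probe's own assignments. Hence

$$\text{score}\le v-k+\rho.\tag{2}$$

When the probe ends, the value of each of its anchors is at most its score.

If round 0 succeeds, then $T<2k$. Otherwise, suppose that rounds $0,\dots,J$ are unsuccessful. Let $\sigma_j$ be the winning score of round $j$, and let $r_j$ be the total increase of the values in that round.

A probe of round $j\ge1$ starts in an anchor whose value is at most $\sigma_{j-1}$ plus the increase of that anchor's value since the previous winner ended. The $k$ anchors are distinct, so these increases sum to at most $r_{j-1}+r_j$. The least score is at most the average score. Therefore (2) gives

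$$\sigma_j\le\sigma_{j-1}-k+\frac{r_{j-1}+2r_j}{k}.$$

By Theorem 1, $\sigma_0\le d$, $\sigma_J\ge0$, and $\sum_jr_j\le E$. Thus $Jk\le d+3E/k$, and some round succeeds.

Let the successful round be round $J+1$. Round 0 contributes $k$ actions, rounds $1,\dots,J$ fewer than $2k$ each, and the last round fewer than $3k$. Hence $T\le4k+2Jk$, which proves the claim. ■

**Non-Deterministic Domains**

The relay depends on the agent's ability to repeat a simulated run. Nature can prevent this, and no other method gets around the difficulty.

**Theorem 6** *Consider any algorithm, possibly randomized, with lookahead $k$ and at most $w$ expansions per action. Let $f=0$. There is a sequence of safely explorable state spaces with $b=2$, and of strategies of nature, for which*

$$\mathbb E[T]\ \ge\ \frac{E}{9\log_2(kw)+45}\qquad\text{and}\qquad \frac{\mathbb E[T]}{d}\to\infty.$$

*Proof.* Let $j:=\lceil\log_2(4kw)\rceil$, $q:=2^j$, $m:=2^p$, and $\ell:=p^2$, where $p$ tends to infinity.

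The start state is the root of a complete binary tree of depth $p+j$. The agent chooses the first $p$ transitions, and nature chooses the last $j$. Nature thus controls $m$ subtrees with $q$ leaves each.

In each of these subtrees, mark one leaf independently and uniformly at random. Choose one subtree uniformly at random to be safe. The marked leaves of the other subtrees are traps, which lead back to the root through a common corridor of $\ell$ states. All other leaves lead directly to the goal state. Nature always steers toward the marked leaf.

The root has goal distance $g:=p+j+1$, and $d\le\ell+2g$. A state can have goal distance above $g$ only if it lies in the corridor, in the top $p$ levels, or on the path from the root of one of the $m$ subtrees to its trap. Hence

$$E\le 2mqg+\big(\ell+m(j+2)\big)(\ell+2g)=(1+o(1))\,m\ell(j+2).$$

Call a subtree exposed once the agent has entered it or expanded its marked leaf. Consider the reference run in which all marked leaves are traps, stopped if all subtrees become exposed. This run is independent of the choice of the safe subtree. The actual run agrees with it while the safe subtree is unexposed.

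On each trip, the agent can expand leaves only during the $k$ steps that end with its visit to a leaf. Through the $t$th such visit of the reference run, it therefore expands at most $Q:=tkw$ leaves. A subtree can become exposed in three ways:

- The agent enters it. This accounts for at most $t$ subtrees.
- An expansion finds its mark when fewer than $q/2$ of its leaves have been expanded. Each such expansion succeeds with conditional probability at most $2/q$, which accounts for at most $2Q/q$ subtrees in expectation.
- An expansion finds its mark when at least $q/2$ of its leaves have been expanded. This accounts for at most $2Q/q$ subtrees.

The expected number of exposed subtrees is thus at most $t+4Q/q\le2t$.

For $t=m/4$, the safe subtree is therefore unexposed with probability at least $1/2$. In that case, the agent has visited traps $t$ times. Hence $\mathbb E[T]\ge m\ell/8$, and some fixed choice of marks and safe subtree attains this bound. Both claims follow, since $j+2\le\log_2(kw)+5$. ■

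A guarantee of $O(k+d+E/k)$ with lookahead $O(k)$ therefore requires $2^{\Omega(k)}$ expansions per action, even for $b=2$. Nevertheless, the bound $O(nd)$ can be divided by $k$ at linear cost.

**Theorem 7** *In a safely explorable state space, scouting min-max LRTA\* takes time $O(kb)$ per action and satisfies both*

$$T\le f(s_{start})+E\qquad\text{and}\qquad T=O(n+D_k)\le O(n+nd/k).$$

*Proof.* We count three kinds of steps.

*High steps.* Fix an integer $\lambda\ge0$. Call a step high if $V(s)>\lambda$ when the action is executed. Consider the quantity $(V(s)-\lambda)^+$ for the current state $s$. No action increases it, and the action of a high step decreases it by at least one. Updates of a state $x$ increase it by at most $(gd(x)-\lambda)^+-(f(x)-\lambda)^+$ over the whole run. The number of high steps is therefore at most

$$(f(s_{start})-\lambda)^++\sum_x\big[(gd(x)-\lambda)^+-(f(x)-\lambda)^+\big]\ \le\ \sum_x(gd(x)-\lambda)^+.\tag{3}$$

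For $\lambda=0$, every step is high. This proves the first bound, as well as the second bound for $k=1$. From now on, let $k\ge2$.

*Busy steps.* The planner **checks** every newly committed state. To check $x$, it updates $x$ and records $v:=V(x)$. It declares an action of $x$ live if all its outcomes have values below $v$. At least one action is live. For every outcome $y$ of every live action $a$, it files the note $(x,a)$ in a list $L(y,v)$. A check takes time $O(b)$ and is not interrupted.

Whenever a value $V(y)$ increases, in line 4 or line 5, the state $y$ is queued. When the planner takes $y$ from the queue, it reads the unread lists $L(y,v)$ with $v\le V(y)$. A note $(x,a)$ in $L(y,v)$ ends the live status of $a$, provided that the most recent check of $x$ recorded $v$. When $x$ has no live action left, it is queued for another check.

If the planner has no work left, then every committed state has a live action whose outcomes all have smaller values than the state itself. Thus all of $C$ is stable.

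When $x$ is checked again, each of its actions has an outcome of value at least the previously recorded $v$. The new check therefore records at least $v+1$. Hence $x$ is checked at most $gd(x)$ times. Each note is read at most once. Each state $y$ increases in value at most $gd(y)$ times and has at most $gd(y)$ lists read. The planner's total work is thus $O(b\sum_xgd(x))$.

Call a step busy if the planner still has work after line 4. Such a step consumes at least $kb$ operations, so the number of busy steps is

$$O\Big(\frac1k\sum_xgd(x)\Big)\le O(D_k).\tag{4}$$

Every line of Figure 3 takes time $O(kb)$.

*Descent steps.* A phase begins whenever line 2 enlarges $C$. Once the planner has finished within a phase, all of $C$ is stable, and $V$ does not change again during that phase. A phase thus consists of busy steps followed by a descent of $\ell\ge0$ steps. During the descent, the agent passes through states whose values are strictly decreasing positive integers.

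We need two facts about the scout. First, by induction over its assignments, $U$ never decreases, stays within $[0,k]$, and satisfies $U(x)\le1+U(y)$ for every transition from $x$ to $y$.

Second, a run of the scout that starts in a state of $U$-value $u$ increases $\sum_xU(x)$ by at least $k-u$. To see this, note that the $U$-value of the scout's position falls by one with each move and rises only through the run's own assignments. Either it reaches $k$, or it is still non-negative after $k$ moves.

Consider any phase but the last, and let $R$ be the increase of $\sum_xU(x)$ during it. Let its descent visit the distinct states $y_\ell,\dots,y_1$ and end in $y_0\notin C$. The state $y_0$ is not a goal state and was unexpanded when the phase began. At that time, therefore, $U(y_0)=0$, and so $U(y_i)\le i$.

Let $\alpha_i$ be the increase of $U(y_i)$ from the beginning of the phase until the scout's run in the descent step at $y_i$. Let $\beta_i$ be the total increase made by that run. The second fact gives $\alpha_i+\beta_i\ge k-i$.

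The states are distinct, so $\sum_i\alpha_i\le R$. The runs are disjoint, so $\sum_i\beta_i\le R$. With $\mu:=\min(\ell,k)$, we obtain

$$2R\ \ge\ \sum_{i=1}^{\mu}(k-i)\ \ge\ \frac{\mu(k-1)}2\ \ge\ \frac{\mu k}4.$$

The total increase of $U$ is at most $nk$. Hence the numbers $\mu$ sum to at most $8n$ over all phases but the last.

A descent contains at most $\min(\ell,\lambda)\le\mu(1+\lambda/k)$ steps that are not high. Including the last phase, the number of steps that are neither high nor busy is therefore at most

$$8n(1+\lambda/k)+\lambda.\tag{5}$$

Finally, let $\lambda$ be the $\lceil n/k\rceil$th largest goal distance. Then

$$D_k=\lceil n/k\rceil\lambda+\sum_x(gd(x)-\lambda)^+,$$

so (3), (4), and (5) add up to $O(n+D_k)$. Moreover, $D_k\le nd/k+d$ and $d<n$. ■

For $k\le d$, the total search time is $O(bnd)$, which is also the bound for the original min-max LRTA\*. The number of action executions, however, falls from $O(nd)$ to $O(nd/k)$. This matches Theorem 4(b) up to a constant factor.

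## 6 Example Domains

[Koenig and Simmons, 1995] exhibit grid worlds in which LRTA\* needs $\Omega(n^2)$ actions. Relay LRTA\* needs $O(k+n^2/k)$ actions in these and in all other deterministic, safely explorable state spaces, including those whose actions cannot be undone.

They also model moving target search as a game against nature. On a graph with $N$ vertices and out-degree at most $\Delta$, this gives $n\le N^2$ and $b\le\Delta^2$. If the hunter can force a capture from every position within $d$ moves, their bound is $O(N^2d)$ moves. Theorem 7 gives $O(N^2+N^2d/k)$ moves, with time $O(k\Delta^2)$ per move.

## 7 Extensions

Suppose that depth-$k$ min-max LRTA\* keeps its values over repeated trials with the same goal states. Let trial $j$ start in an arbitrary state $s_j$ and take $T_j$ actions. By (1), the excess $T_j-gd(s_j)$ is at most $1/k$ times the increase of the values during that trial. Theorem 1 then yields

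$$\sum_j\big(T_j-gd(s_j)\big)^+\le E/k.$$

Thus the term $E/k$ is paid only once over all trials. In particular, at most $E/k$ trials take more actions than the goal distance of their start state.

## 8 Related Work

[Koenig and Simmons, 1998] and [Koenig, 2001] extended min-max LRTA\* to arbitrary local search spaces and proved the bound $f(s_{start})+E$. Our telescoping arguments follow theirs and that of [Koenig and Simmons, 1995]. [Korf, 1990] and [Bulitko and Lee, 2006] observed experimentally that deeper lookahead saves actions. [Sturtevant and Bulitko, 2016] proved that LRTA\* can be forced to revisit states many times.

The closest result to Theorem 3 is due to [Efroni *et al.*, 2020]. For Markov decision processes with episodes of length $H$, they showed that real-time dynamic programming with lookahead $k$ has regret $O(nH(H-k)\log(3/\delta)/k)$ with probability $1-\delta$. Their saving comes from storing values only at every $k$th time step of an episode, and their lookahead has full width. Our setting has no time layers or resets, nature is adversarial, and Theorems 5 and 7 avoid full-width search.

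[Foerster and Wattenhofer, 2016] proved quadratic lower bounds for exploring and searching directed graphs with lookahead one. Theorem 4(a) stretches this kind of adversary to chains of length $k$.

Several ingredients of our algorithms have been used before. Simulated trials appear in [Barto *et al.*, 1995], agents that share values in [Knight, 1993], and selection among such agents in [Yokoo and Kitamura, 1996]. [Moore and Atkeson, 1993] and [Hernández and Meseguer, 2005] perform a bounded number of additional updates per action. [Björnsson *et al.*, 2009] spread one long search over many actions. Our planner is a minimax version of the decremental shortest-path method of [Even and Shiloach, 1981].

## 9 Conclusion

Lookahead $k$ reduces the complexity of min-max LRTA\* to $gd(s_{start})+E/k$, and the coefficient $1/k$ is optimal among all algorithms with that lookahead. In deterministic domains, $2k$ expansions per action suffice for $O(k+d+E/k)$ action executions. In non-deterministic domains, that guarantee requires exponentially many expansions, but time $O(kb)$ per action suffices for $O(n+nd/k)$. Thus deterministic and non-deterministic domains, which are equally hard for lookahead one, differ sharply in how much a given amount of search can save.

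We have not determined whether Theorem 7 can be achieved with updates confined to $N_k(s)$, or whether the goal distances in $D_k$ can be replaced by heuristic errors.
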